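# THE CAPACITY OF A LINE PLAN WHEN TRAINS MAY CHANGE LINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Path Constrained Network Flow problem, trains travel from a source to a sink along lines from a given pool, subject to arc capacities. Puhl and Stiller showed that this is as hard to approximate as MAX CLIQUE. If trains may change lines at will, it becomes a maximum flow problem. We ask what $k$ changes per train achieve.

We show that every fractional line plan of integer value $K$ can be turned into $K$ trains that respect all capacities and make at most $18\sum_a f_aC(c_a,f_a)$ changes in total. Here $f_a$ is the fractional load of arc $a$, $c_a$ is its capacity, and $C$ is Erlang's delay formula. For lines of at most $L$ arcs and capacities at least $B$, the worst ratio of the LP value to the best plan with $k$ changes per train is $\Theta(1+(L/(k+1))^{1/B})$. A polynomial-time algorithm attains this ratio. For unit capacities it is optimal up to a constant factor, even against the best integral line plan, unless $\mathbf{NP}\subseteq\mathbf{BPP}$. If the LP value is replaced by the least capacity of an arc set meeting all lines, the worst ratio is $\Theta(1+L/\log(k+2))$.

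## 1. Introduction

**Motivation.** A line pool lists the paths on which a transportation service may be offered. Puhl and Stiller [15] asked how many trains a network can carry from a source to a sink if each train follows one line of the pool. This is the single-source, single-sink case of the *Path Constrained Network Flow* (PCN) problem [9, Problem ND34]. They proved that it is as hard to approximate as MAX CLIQUE, even on chain graphs with unit capacities. Neither the integral flow theorem nor the max-flow min-cut theorem holds for it.

These difficulties arise because a train stays on its line for the whole trip. Suppose instead that a train may continue on another line at any node the two lines share. With no limit on such changes, we are back at the classical flow problem [7] in the union of the lines. But each change is an exception to regular operation, so one would like to allow only a few. How many changes are needed to recover the classical theory up to a given factor?

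**Related Work.** Büsing and Stiller [4] extend the results of [15] to the dual problem, which is as hard to approximate as SET COVER.

Without changes, PCN is a set packing problem. For lines of at most $L$ arcs and unit capacities, its integrality gap is at most $L-1+1/L$ [8]. For $m$ arcs of capacity at least $B$, randomized rounding [16] and its refinements [3, 18] give the bounds $O(L^{1/B})$ and $O(m^{1/(B+1)})$. For unit capacities, Lee, Svensson and Thiery [11] proved that a factor $\Omega(L)$ is unavoidable in polynomial time unless $\mathbf{NP}\subseteq\mathbf{BPP}$. Minzer and Zheng [12] improved their constant.

At the other extreme, Hoffman [10] proved an integral max-flow min-cut theorem for path systems that are closed under switching.

Paths assembled from pieces of given paths occur in restoration and multipath routing [1, 13], and passenger transfers are part of the line planning model of [17]. Flows and cuts for paths of bounded length are studied in [2]. We know of no earlier work that relates the number of changes to the integrality gap or the dual gap of a pool.

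**Definition of the Problem.** An instance consists of a directed graph $G=(V,A)$, two nodes $s\ne t$, positive integer capacities $c_a$, and an explicitly given nonempty pool $\mathcal P$ of simple $(s,t)$-paths, the *lines*. Parallel arcs and directed cycles are allowed. Throughout, $G$ has at most $n$ nodes and at most $m$ arcs, every line has at most $L$ arcs, and every capacity is at least the integer $B\ge1$.

**Definition 1.1.** A *segment* is a subpath of a line with at least one arc. A *route* is a simple $(s,t)$-path together with a partition into consecutive segments. The ends of these segments, including $s$ and $t$, are its *break points*. A route with $j$ segments makes $j-1$ *changes*.

A *plan* is a multiset of routes whose *load* $y_a$, the number of routes through $a$, is at most $c_a$ for every arc $a$. We write $\nu_k$ for the largest number of routes in a plan in which every route makes at most $k$ changes.

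Thus $\nu_0$ is the optimum of the PCN problem. A *fractional line plan* is a vector $x\in\mathbb Q_{\ge0}^{\mathcal P}$ whose loads $f_a=\sum_{p\ni a}x_p$ satisfy $f_a\le c_a$. Its *value* is $\sum_px_p$, and $\nu^*$ denotes the maximum value. The dual problem asks for the least total capacity $\tau$ of an arc set that meets every line. We have $\nu_0\le\nu^*\le\tau$.

**Results and Techniques.** Our main result, Theorem 2.1, rounds any fractional line plan of integer value without losing value and without exceeding a capacity. It bounds the number of changes by a sum of local terms, one for each arc. For unit capacities the bound is $18\sum_af_a^2$.

From this we determine the worst possible ratio $\nu^*/\nu_k$ up to an absolute constant, simultaneously in $L$, $m$, $B$ and $k$. It is
$$\Theta\Big(1+\min\Big\{\Big(\frac{L}{k+1}\Big)^{1/B},\ \Big(\frac{m}{k+1}\Big)^{1/(B+1)}\Big\}\Big).$$
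The set packing bounds above are, up to constants, the case $k=0$. The upper bound is algorithmic, and for unit capacities we match its dependence on $L/(k+1)$ by a hardness result.

The dual gap closes much more slowly. The worst ratio $\tau/\nu_k$ is $\Theta(1+L/\log(k+2))$ in terms of $L$, and $\Theta(1+n/(k+1))$ in terms of $n$. For unit capacities, then, a constant integrality gap takes $\Theta(L)$ changes per train in the worst case, while a constant dual gap takes $2^{\Theta(L)}$.

All these guarantees are relative to the quantities $\nu_0$, $\nu^*$ and $\tau$ of the given pool. They are not approximation guarantees for $\nu_k$ itself, which can be much larger.

The rounding algorithm cancels negative cycles with respect to the number of segments plus a convex price on each arc. The prices solve a truncated form of the Stein–Chen equation [5], and Erlang's formula comes from the boundary condition at full capacity. Paccagnan and Gairing [14] used taxes obtained from a Poisson recursion of this kind in congestion games. The particular difficulty here is that a cycle made of long pieces of lines may overlap itself many times, and must be untangled with few additional changes. The dual bounds use a layering argument in the spirit of Even and Tarjan [6].

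**Structure of this Paper.** Section 2 proves the rounding theorem. Section 3 derives the integrality gap and the hardness result. Section 4 treats the dual gap.

## 2. Rounding with Few Changes

For an integer $c\ge1$ and $0<f\le c$, *Erlang's delay formula* is
$$C(c,f)=\Big(1+(c-f)\sum_{i=0}^{c-1}\frac{(c-1)!}{i!\,f^{\,c-i}}\Big)^{-1}.$$
We put $C(c,0)=0$. For $f<c$ this is the probability of having to wait in an $M/M/c$ queue with offered load $f$. In particular $C(1,f)=f$.

**Theorem 2.1.** *Let $x$ be a fractional line plan with loads $f_a$ and integer value $K$. Then there is a plan with $K$ routes and at most*
$$18\sum_{a\in A}f_a\,C(c_a,f_a)$$
*changes in total. For every $\varepsilon>0$, a plan with $K$ routes that exceeds this bound by at most $\varepsilon$ can be found in time polynomial in the input size and $1/\varepsilon$.*

The proof takes the rest of this section.

**Moves.** A *segment system of value $K$* is a multiset of segments whose total load respects the capacities and is an $(s,t)$-flow of value $K$. The segments of a plan with $K$ routes form such a system.

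**Lemma 2.2.** *A segment system of value $K$ can be turned into a plan with $K$ routes without increasing the number of segments or any load. This takes time polynomial in the size of the system.*

*Proof.* Regard each segment as a single arc from its first node to its last. Flow decomposition gives $K$ walks from $s$ to $t$ in $G$, made of segments, with each member of the multiset used at most once. If a walk repeats a node, delete the part between the two visits. Segments are simple paths, so this only shortens or removes segments. Repeat until all walks are simple. □

Fix a plan with loads $y$, and treat equal routes as distinct copies. An arc is *saturated* if $y_a=c_a$.

- A *forward move* traverses a subpath of a line that contains no saturated arc.
- A *backward move* $M$ traverses a subpath of a specified route in reverse. We write $b(M)$ for the number of break points of that route on $M$, including the ends of $M$.

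A move may consist of a single node, and is then called *trivial*. To *perform* a family of moves, we add its nontrivial forward moves as new segments and delete the arcs of its backward moves from their routes. We do this only when backward moves on the same route are arc disjoint.

**Lemma 2.3.** *Performing a family of moves increases the number of segments by at most $1$ for each forward move and at most $1-b(M)$ for each backward move $M$.*

*Proof.* Only a nontrivial backward move $M$ needs an argument. Count the segments of its route by their first nodes. Let $v$ be the end of $M$ nearer to $t$. After the deletion, no segment of this route begins at a break point of $M$ other than $v$. The only new beginning that $M$ can create is at $v$, and it is new only if $v$ is not a break point. In either case the net increase is at most $1-b(M)$. Arc disjoint moves remove different beginnings, so these bounds add up. □

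**Prices.** Put $\psi(\rho)=\rho e^{1-\rho}$. This function increases from $0$ to $1$ on $[0,1]$.

**Lemma 2.4.** *Let $c\ge1$ be an integer, $0<f\le c$, and $\beta=18fC(c,f)$. There are numbers $0=g(0)\le g(1)\le\dots\le g(c)\le18f$ with*
$$f\,g(j+1)-j\,g(j)=\beta\quad(0\le j<c),\qquad 18f-(c-f)\,g(c)=\beta. \tag{1}$$
*Moreover, $C(c,f)\le\psi(f/c)^c$, and $C(c-z,f-z)\le C(c,f)$ for every integer $0\le z<f$.*

*Proof.* Let $h(0)=0$ and
$$h(j)=\int_0^\infty e^{-f\xi}(1+\xi)^{j-1}\,d\xi\qquad(j\ge1).$$
Then $h$ is increasing, and integration by parts gives $f\,h(j+1)=1+j\,h(j)$. Expanding $(1+\xi)^{c-1}$ shows that
$$1/C(c,f)=1+(c-f)\,h(c).$$
Hence $g=\beta h$ satisfies (1). From $f\,h(c)\le1+(c-1)h(c)$ we get $h(c)\le1/C(c,f)$, so $g(c)\le18f$.

The function $U(\xi)=e^{-f\xi}(1+\xi)^c$ satisfies $U(0)=1$ and $U'(\xi)\le(c-f)e^{-f\xi}(1+\xi)^{c-1}$ for $\xi\ge0$. Thus $U(\xi)\le1/C(c,f)$. Taking $\xi=c/f-1$ gives $C(c,f)\le\psi(f/c)^c$.

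Finally, subtracting $z$ from both $c$ and $f$ leaves $c-f$ unchanged and multiplies the integrand of $h(c)$ by $(e^\xi/(1+\xi))^z\ge1$. This proves the last claim. □

We first reduce to the case of small $K$. Operate $\lfloor x_p\rfloor$ copies of every line $p$, and subtract them from $x$ and from the capacities. Then discard the lines of weight zero and the arcs on no remaining line. By Lemma 2.4 the bound of Theorem 2.1 does not increase. If nothing remains, we are done. So assume that $1\le K\le|\mathcal P|$ and that $f_a>0$ for every arc.

Put $\beta_a=18f_aC(c_a,f_a)$ and $N=\lceil Kn/\varepsilon\rceil$. If $c_a\le K$, let $g_a(j)$ be the numbers of Lemma 2.4 for $(c_a,f_a)$, rounded down to multiples of $1/N$. They can be computed in polynomial time from (1). If $c_a>K$, put $g_a\equiv0$. Such an arc is never saturated by a plan with $K$ routes.

In all cases $g_a$ is nonnegative and nondecreasing. For every plan with $K$ routes, (1) yields
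$$\sum_{a\text{ unsat.}}\big(f_a\,g_a(y_a+1)-y_a\,g_a(y_a)\big)+\sum_{a\text{ sat.}}\big(18f_a-(c_a-f_a)\,g_a(c_a)\big)\le\sum_a\beta_a+\varepsilon. \tag{2}$$
Indeed, rounding adds at most $y_a/N$ to the term of arc $a$, and $\sum_ay_a\le Kn$.

The *potential* of a segment system with loads $y$ is
$$\Phi=(\text{number of segments})+\sum_a\sum_{j=1}^{y_a}g_a(j).$$
The conversion in Lemma 2.2 does not increase $\Phi$. Relative to a plan, define
$$\operatorname{cost}(M)=\begin{cases}1+\sum_{a\in M}g_a(y_a+1)&\text{if $M$ is a forward move,}\\[2pt] 1-b(M)-\sum_{a\in M}g_a(y_a)&\text{if $M$ is a backward move.}\end{cases}$$
The *surcharged cost* of $M$ is $\operatorname{cost}(M)$ if $M$ starts at $s$ or $t$, and $\operatorname{cost}(M)+8$ otherwise. Let $H$ be the directed multigraph on $V$ with one arc for each nontrivial move, from its start to its end. It has polynomial size.

**Improving a Plan.** The next two lemmas show that a plan with too many changes can be improved.

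**Lemma 2.5.** *If a plan with $K$ routes makes $S>\sum_a\beta_a+\varepsilon$ changes, then $H$ has a directed cycle of negative surcharged cost.*

*Proof.* Put $F=\sum_{a\text{ sat.}}f_a$. We assign nonnegative weights to moves.

Delete the saturated arcs from a line $p$, and give weight $x_p$ to each remaining component, including the trivial ones. Over all lines, these forward moves have total weight $K+F$. Those that do not start at $s$ have weight $F$.

From each route, delete every saturated arc $a$ independently with probability $f_a/c_a$. The weight of a backward move on this route is the probability that it is one of the remaining components. A saturated arc lies on $c_a$ routes, so the backward moves also have total weight $K+F$. Those that do not start at $t$ have weight $F$. Each break point lies in exactly one component, so the weighted sum of the numbers $b(M)$ is $S+2K$.

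An unsaturated arc is traversed forward with weight $f_a$ and backward with weight $y_a$. A saturated arc is traversed only backward, with weight $c_a-f_a$. The net weight is $f_a-y_a$ in both cases. Since $f$ and $y$ are flows of the same value, the weights of the nontrivial moves form a circulation in $H$.

The total surcharged cost is
$$2(K+F)-(S+2K)+16F+\sum_{a\text{ unsat.}}\big(f_a\,g_a(y_a+1)-y_a\,g_a(y_a)\big)-\sum_{a\text{ sat.}}(c_a-f_a)\,g_a(c_a).$$
This equals the left side of (2) minus $S$, so it is negative. Trivial moves have nonnegative cost and may be omitted. Decomposing the circulation into cycles proves the lemma. □

**Lemma 2.6.** *Given a simple directed cycle of $H$ with negative surcharged cost, one can find in polynomial time a plan with $K$ routes and smaller potential.*

*Proof.* A *closed walk* is a cyclic sequence of moves, each starting where its predecessor ends. Its cost is the sum of their costs, without surcharges. Two moves *overlap* if they share an arc and are both forward or both backward. A closed walk is *clean* if only consecutive moves overlap. Let $\pi(W)$ be the number of unordered pairs of consecutive backward moves in $W$.

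*Step 1: we find a clean closed walk $W$ with*
$$\operatorname{cost}(W)+2\pi(W)<0. \tag{3}$$

Start with the given cycle $W$, and let $j\ge2$ be its number of moves.

If $j=2$, then $W$ is clean. If one of its moves is forward, then $\pi(W)=0$ and (3) holds. Otherwise both moves are surcharged, because a nontrivial backward move can neither start at $s$ nor end at $t$. Again (3) holds.

Now let $j\ge3$. At most two moves of the simple cycle escape the surcharge, so
$$\operatorname{val}(W):=\operatorname{cost}(W)+8j-18<0.$$
Suppose that two nonconsecutive moves $M,M'$ overlap. Write $W=(M,X,M',X')$, where $X$ and $X'$ are nonempty sequences of moves. Cut $M$ and $M'$ at a common node into $M_1,M_2$ and $M_1',M_2'$. Each cut raises the total cost by at most $1$. The closed walks
$$W_1=(M_2,X,M_1'),\qquad W_2=(M_2',X',M_1)$$
have $j+2$ moves together, and each has between $3$ and $j-1$. Therefore
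$$\operatorname{val}(W_1)+\operatorname{val}(W_2)\le\operatorname{cost}(W)+2+8(j+2)-36=\operatorname{val}(W).$$
Continue with one whose value is negative. We end at a clean walk of negative value with some number $j\ge3$ of moves. It satisfies (3), since $8j-18\ge2j\ge2\pi(W)$.

*Step 2: forward overlaps.* Suppose that a forward move $M$ overlaps the next move $M'$. Let $v$ be the first node of $M$ that lies on $M'$. Let $M$ end at $v$ and let $M'$ start there. This removes their overlap, creates no new one, and preserves (3). We may thus assume that the forward moves are pairwise arc disjoint.

*Step 3: backward overlaps.* Consecutive backward moves on the same route share no arc, since routes are simple. As $W$ is clean, overlapping backward moves therefore lie on different routes.

Let a backward move $M$ end at $z$ and overlap the next move $M'$. Put
$$\omega(M,M')=\sum_{a\in M\cap M'}g_a(y_a).$$
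Suppose that $\omega(M,M')>2$. Let $v$ be the first node of $M$ that lies on $M'$. The part of $M$ from $v$ to $z$ contains every common arc, and it forms a closed walk with the part of $M'$ from $z$ to $v$. Perform only these two backward moves. The result is a segment system of value $K$ with at most two more segments. No load rises, and the load of every common arc falls. So $\Phi$ drops by at least $\omega(M,M')-2>0$, and Lemma 2.2 finishes the proof.

We may therefore assume that $\omega\le2$ for all overlapping pairs.

*Step 4: performing the walk.* Perform all moves of $W$. The forward moves are arc disjoint and avoid saturated arcs, so we obtain a segment system of value $K$.

Let arc $a$ lie on $u_a\in\{0,1\}$ forward moves and $d_a$ backward moves. Since $g_a$ is nonnegative and nondecreasing, the contribution of $a$ to $\Phi$ grows by at most
$$u_a\,g_a(y_a+1)-\min\{d_a,1\}\,g_a(y_a)\ \le\ u_a\,g_a(y_a+1)-d_a\,g_a(y_a)+\binom{d_a}{2}g_a(y_a),$$
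where the first term is absent if $u_a=0$. The sum of the last terms over all arcs is the sum of $\omega$ over all overlapping pairs, which is at most $2\pi(W)$. Together with Lemma 2.3, this shows that $\Phi$ changes by at most $\operatorname{cost}(W)+2\pi(W)<0$. Now apply Lemma 2.2. □

*Proof of Theorem 2.1.* The union of the lines carries an integral flow of value $K$. Treating every unit on every arc as a segment, Lemma 2.2 gives an initial plan with $K$ routes. All prices are at most $18K$, so its potential is at most $Kn(1+18K)$.

As long as $H$ has a cycle of negative surcharged cost, find one and apply Lemma 2.6. The potential is a nonnegative multiple of $1/N$, so this stops after polynomially many rounds. By Lemma 2.5 the final plan makes at most $\sum_a\beta_a+\varepsilon$ changes. Since the number of changes is an integer, a sufficiently small $\varepsilon$ gives the first statement as well. □

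## 3. Integrality Gap and Inapproximability

We now limit the changes of each individual train. Put
$$\lambda=\max\Big\{1,\frac L{k+1}\Big\},\qquad \mu=\max\Big\{1,\frac m{k+1}\Big\},\qquad \theta=\min\big\{\lambda^{1/B},\ \mu^{1/(B+1)}\big\}.$$

**Theorem 3.1.** *For every $k\ge0$ one can find in polynomial time a plan with at most $k$ changes per route and at least $\nu^*/(600\,\theta)$ routes. If $0<\delta<1/4$ and $B\ge2\delta^{-2}\ln(18\lambda/\delta)$, one can find such a plan with at least $(1-4\delta)\nu^*$ routes.*

*Proof.* For a number $0<\rho\le1$ to be chosen, put $K=\lfloor\rho\nu^*\rfloor$. Scale an optimal fractional line plan to value $K$. Its loads satisfy $f_a\le(K/\nu^*)c_a\le\rho c_a$ and $\sum_af_a\le KL$. Theorem 2.1 with $\varepsilon=1/4$ and Lemma 2.4 give $K$ routes whose total number of changes is
$$S\le\frac14+18\sum_af_a\,\psi(\rho)^{c_a}\le\frac14+18KL\,\psi(\rho)^B. \tag{4}$$
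We discard the routes with more than $k$ changes. There are at most $S/(k+1)$ of them.

For the first claim take $\rho=1/(72e\theta)$, so that $\psi(\rho)\le1/(72\theta)$. Since $B$ copies of one line form a plan, we may assume $\nu^*>600\,\theta B$. Then $\rho\nu^*>3$, and so $K\ge\frac23\rho\nu^*$.

If $\theta=\lambda^{1/B}$, then (4) gives $S\le\frac14+\frac14K(k+1)$.

If $\theta=\mu^{1/(B+1)}$, we use that $c\,(72\theta)^{-c}$ decreases on the positive integers. The first inequality of (4) gives
$$S\le\frac14+18\,m\,\frac{KB}{\nu^*}\,(72\theta)^{-B}\le\frac14+\frac{Km}{4\,\theta^{B+1}}\le\frac14+\frac14K(k+1).$$

In both cases at most $K/2$ routes are discarded. At least $\rho\nu^*/3\ge\nu^*/(600\,\theta)$ remain.

For the second claim take $\rho=1-\delta$. Then $\psi(\rho)\le e^{-\delta^2/2}$, so by (4) at most $\delta K+1/4$ routes are discarded. As $\nu^*\ge B\ge1/\delta$, this is at most $2\delta\nu^*$, while $K\ge(1-2\delta)\nu^*$. □

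The first bound is tight already on the chain graphs of [15]. A *chain graph* has nodes $s=v_0,v_1,\dots,v_r=t$, and its $i$-th *link* is a set of parallel arcs from $v_{i-1}$ to $v_i$. We take a packing instance from affine geometry and repeat it until some copy is free of changes.

**Theorem 3.2.** *For all $L,m,B\ge1$ and $k\ge0$ there is an instance on a chain graph with at most $m$ arcs, lines of at most $L$ arcs and all capacities equal to $B$, for which $\nu^*/\nu_k\ge\theta/8$.*

*Proof.* If $\theta<8$, a single arc suffices. Otherwise choose a prime $q$ with $\theta/8\le q\le\theta/4$.

Choose one nonzero vector $u$ from each one-dimensional subspace of $\mathbb F_q^{B+1}$. A *period* has one link for each chosen $u$, and the $q$ arcs of each link are labelled by $\mathbb F_q$. The chain consists of $(B+1)k+1$ periods. Its number of links is at most
$$(B+1)(k+1)\cdot2q^B\le(k+1)(4q)^B\le L.$$
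Its number of arcs is at most $(k+1)(4q)^{B+1}\le m$.

For every $z\in\mathbb F_q^{B+1}$ there is a line that uses the arc labelled $u\cdot z$ in every link belonging to $u$. Each arc lies on $q^B$ lines. Giving every line the weight $B/q^B$ shows $\nu^*\ge qB$.

Consider $B+1$ routes with at most $k$ changes each. In some period, none of them changes at an inner node. There they follow lines $z_0,\dots,z_B$. The differences $z_i-z_0$ span a space of dimension at most $B$, so $u\cdot z_0=\dots=u\cdot z_B$ for some chosen $u$. All $B+1$ routes then use one arc. Hence $\nu_k=B$. □

The same construction shows that for unit capacities Theorem 2.1 is tight up to its constant, for arbitrarily small loads. Take $B=1$, any number $T$ of periods, and the uniform fractional line plan of value $2$. Then $f_a=2/q$ and $\sum_af_a^2=4T(q+1)/q\le6T$. Two arc disjoint routes need a change inside each of the $T$ periods.

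One might hope for a better guarantee relative to $\nu_0$ instead of $\nu^*$. For unit capacities we rule this out using [11, Theorem 1.1]. That theorem implies that, unless $\mathbf{NP}\subseteq\mathbf{BPP}$, for every sufficiently large fixed $d$ no polynomial-time algorithm approximates $d$-DIMENSIONAL MATCHING within a factor $d/13$.

**Theorem 3.3.** *Suppose $\mathbf{NP}\not\subseteq\mathbf{BPP}$, and fix $k$ and $L$ such that $\lambda=L/(k+1)$ is sufficiently large. Consider instances on chain graphs with unit capacities and at most $L$ links. No polynomial-time algorithm finds, for every such instance, a plan with at most $k$ changes per route and at least $60\,\nu_0/\lambda$ routes.*

*Proof.* Put $d=\lfloor L/(2k+1)\rfloor$, and consider a $d$-DIMENSIONAL MATCHING instance with parts $U_1,\dots,U_d$. A period has $d$ links, and the arcs of its $i$-th link are the elements of $U_i$. The chain consists of $2k+1$ periods. Each hyperedge defines a line, which uses the elements of that hyperedge in every period. Then $\nu_0$ is the size of a maximum matching.

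Take a plan of $r$ routes with at most $k$ changes each. In some period at most $rk/(2k+1)\le r/2$ routes change at an inner node. The other routes follow lines through this period, and their hyperedges are pairwise disjoint. So the supposed algorithm yields a matching of size at least $30\,\nu_0/\lambda$.

Since $d\ge\lambda/2-1$, we have $\lambda/30\le d/13$ for $\lambda\ge15$. For large $\lambda$ this contradicts the cited theorem. □

## 4. The Dual Gap

With unrestricted changes, the max-flow min-cut theorem provides at least $\tau$ routes. We now determine how much of this survives with $k$ changes per route.

**Theorem 4.1.** *For every instance and every $k\ge0$,*
$$\frac{\tau}{\nu_k}\le\max\Big\{4,\ \min\Big\{\frac{8n}{k+1},\ \frac{8L}{\ln((k+3)/2)}\Big\}\Big\}.$$

We add one route at a time, using the moves of Section 2 without prices. The *length* of a plan is $\sum_ay_a$.

**Lemma 4.2.** *Let a plan have $r<\tau$ routes and length $\ell$, and put $\Delta=(\tau+\ell)/(\tau-r)$. Then there is a plan with $r+1$ routes, at most $\Delta-1$ additional changes, and length at most $\ell+\Delta L$.*

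*Proof.* Let $\operatorname{dist}(v)$ be the least number of moves leading from $s$ to $v$, possibly infinite. Fix an integer $D$ with $1\le D\le\operatorname{dist}(t)$, and put $d(v)=\min\{\operatorname{dist}(v),D\}$. For $1\le i<D$, let $X_i$ be the set of saturated arcs $(u,v)$ with $d(u)\le i\le d(v)$.

Every line meets $X_i$. To see this, let $w$ be its last node with $d(w)<i$. Some saturated arc follows $w$ on the line, since otherwise $\operatorname{dist}(t)\le i$. Let $(u,v)$ be the first such arc. One forward move leads from $w$ to $u$, so $d(u)\le i$. The choice of $w$ gives $d(v)\ge i$. Thus $(u,v)\in X_i$, and it follows that
$$\sum_{a\in X_i}y_a=\sum_{a\in X_i}c_a\ge\tau.$$

An arc $(u,v)$ of a route can be traversed by a backward move, so $d(v)-d(u)+1\ge0$. The arc lies in at most $d(v)-d(u)+1$ of the sets $X_i$. Along a route these numbers add up to $D$ plus the number of its arcs. Summing over all routes gives
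$$(D-1)\,\tau\le rD+\ell,$$
that is, $D\le\Delta$. Hence $\operatorname{dist}(t)\le\Delta$.

Among the sequences of $\operatorname{dist}(t)$ moves from $s$ to $t$, choose one with the fewest arcs. It repeats no node, since we could otherwise cut out the closed part. Its moves are therefore arc disjoint, and performing them gives a segment system of value $r+1$. By Lemma 2.3 it has at most $\Delta$ additional segments, and its length grows by at most $\Delta L$. Now apply Lemma 2.2, and recall that the number of changes is the number of segments minus the number of routes. □

*Proof of Theorem 4.1.* Put
$$\alpha=\min\Big\{\frac12,\ \max\Big\{\frac{k+1}{4n},\ \frac{\ln((k+3)/2)}{4L}\Big\}\Big\}.$$
Start with the empty plan and apply Lemma 4.2 for $r=0,\dots,\lfloor\alpha\tau\rfloor$. Let $\ell_r$ and $\Delta_r$ be the values in step $r$. Throughout, $\tau-r\ge(1-\alpha)\tau\ge\tau/2$.

Routes are simple, so $\ell_r\le r(n-1)$. This gives
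$$\Delta_r-1\le\frac{rn}{\tau-r}\le2\alpha n.$$
The lemma also gives $\tau+\ell_{r+1}\le(\tau+\ell_r)(1+2L/\tau)$. Hence $\tau+\ell_r\le\tau e^{2\alpha L}$, and
$$\Delta_r\le\frac{e^{2\alpha L}}{1-\alpha}\le e^{4\alpha L}.$$
By the choice of $\alpha$, one of these two estimates shows $\Delta_r-1\le(k+1)/2$.

The final plan thus has more than $\alpha\tau$ routes, with at most $(k+1)/2$ changes per route on average. At least half of its routes make at most $k$ changes. So $\nu_k\ge\alpha\tau/2$. □

Each of the two bounds is tight up to a constant factor.

**Theorem 4.3.** *Let $k\ge0$. There are acyclic instances with unit capacities as follows.*

1. *For every $n\ge2$, an instance with $n$ nodes and $\tau/\nu_k\ge(n-1)/(2k+2)$.*
2. *For every $L\ge2$, an instance with lines of at most $L$ arcs and*
$$\frac{\tau}{\nu_k}\ge\frac{\lfloor L/2\rfloor}{2\lceil\log_2(4k+4)\rceil}.$$

*Proof.* (1) Put $T=\lfloor(n-2)/(2k+2)\rfloor$. Take a chain graph with $n-1$ links, each consisting of one *main* arc and $T+1$ *spare* arcs. The pool contains all $(s,t)$-paths with at most $T$ spare arcs.

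Any set of $T$ arcs is avoided by some line, so $\tau\ge T+1\ge(n-1)/(2k+2)$. Two routes with at most $k$ changes each use at most $2(k+1)T<n-1$ spare arcs together. They therefore share a main arc, and $\nu_k=1$.

(2) Put $T=\lfloor L/2\rfloor$, $J=\lceil\log_2(4k+4)\rceil$ and $R=T\,2^J$. The nodes are $s=0,1,\dots,R=t$. From each node $i<R$ there are $T$ parallel *short* arcs to $i+1$. For $1\le j\le J$ and $0\le i<R/2^j$ there is a *long* arc from $i\,2^j$ to $(i+1)2^j$, whose *span* is $2^j$. The pool contains all $(s,t)$-paths with at most $2T$ arcs.

Let $X$ be a set of fewer than $T$ arcs. Start with the path formed by the $T$ arcs of span $2^J$. Whenever the path contains a long arc of $X$, replace that arc by two arcs covering its halves, choosing short arcs outside $X$. There are fewer than $T$ replacements, so we end with a line that avoids $X$. Thus $\tau\ge T$.

A route with at most $k$ changes has at most $2T(k+1)\le R/2$ arcs. Its long arcs must therefore have total span at least $R/2$. All long arcs together have span $JR$, and each can be used only once. Hence $\nu_k\le2J$. □

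The pools in these examples can be exponentially large. Some such growth is needed to separate $\tau$ far from $\nu^*$, since the greedy set cover bound gives $\tau\le(1+\ln|\mathcal P|)\,\nu^*$.

We leave one question open. We have not shown that the term $f_aC(c_a,f_a)$ in Theorem 2.1 is optimal for large, heavily loaded arcs. Can it be replaced, up to a constant factor, by the expected amount by which a Poisson variable of mean $f_a$ exceeds $c_a$?
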